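# Sharp Depth Thresholds for Graph Neural Networks with Random Ports

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network with port numbering (CPNGNN) can fail to compute basic graph properties at every depth if its ports are ordered badly. We ask what it can compute from a single uniformly random ordering. First, we show that it recovers any connected $n$-node graph up to isomorphism, whatever the degrees and the diameter. The depth needed has a sharp threshold at $\log_2 n$. Second, for networks that may abstain but must never err, there is a different sharp threshold, at $2\log_2 n-2\log_2\log_2 n$. Both thresholds are exact up to an additive constant. The best possible ordering lowers the second threshold to $(1+o(1))\log_2 n$ and no further.

## 1 Introduction

A message passing network updates each node from the embeddings of its neighbors, and then pools all embeddings with a permutation-invariant readout. The CPNGNN of Sato et al. (2019) also numbers the edges at each node, so that a node can tell its neighbors apart. This *port ordering* is not part of the data and is fixed arbitrarily.

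Garg, Jegelka and Jaakkola (2020) showed that the choice matters. One ordering lets a CPNGNN separate a hexagon from two triangles, and another does not. Under suitable orderings, CPNGNNs cannot decide girth, circumference, diameter, radius, conjoint cycles, the number of cycles, or $k$-clique. Those authors suggested trying random orderings or learning one. This raises a question: do the impossibility results survive a typical ordering, and if not, how many layers remove them?

**Our contributions.** (1) We prove that one random ordering makes CPNGNNs universal on large connected graphs. No identifiers or extra features are needed, and the depth can be far below the diameter.

(2) We determine the depth needed to recover every connected $n$-node graph. Logarithms are to base 2.

| Ordering | Guarantee | Depth threshold | Propositions |
|---|---|---|---|
| random | correct with high probability | $\log n+O(1)$ | 1, 3 |
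| random | never wrong, rarely abstains | $2\log n-2\log\log n+O(1)$ | 2(a), 4 |
| best | never wrong, does not abstain | $(1+o(1))\log n$ | 2(b), 5 |

(3) Our lower bounds hold at maximum degree 3, and for concrete properties from the list above.

(4) We identify the ambiguity that remains between the two random thresholds. It comes only from identical pendant subgraphs, and the true graph is the unique candidate with the most blocks.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the lower bounds and Section 5 the upper bounds. The main text explains the key steps, and full proofs are in the Supplementary material.

## 2 Related Work

**Ports and views.** Port numberings and covering arguments come from distributed computing (Angluin, 1980; Yamashita and Kameda, 1996), where computation trees are called views. Under a worst-case ordering of a graph of diameter $D$, two different views can agree to depth $\Theta(D\log(n/D))$ (Hendrickx, 2014; Dereniowski et al., 2014). Kowalski et al. (2025) determine how many private random bits are needed to elect a leader. We know of no earlier depth threshold for random orderings of an arbitrary graph.

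**Random features.** Random node features strengthen GNNs (Sato et al., 2021), and give universality when they act as unique identifiers (Abboud et al., 2021). Nerem et al. (2026) show that a fixed palette of independent random colors, with a fixed number of trials, cannot reliably distinguish some connected pairs at any depth. They also use random bits along attached paths of logarithmic length as identifiers.

**Automata.** The closest technique is that of Bassino et al. (2009). For any transition structure with random final states, they bound the probability that Moore's algorithm needs more than $\ell$ rounds by $n^42^{-\ell}$, charging one bit to each edge of an acyclic graph of constraints. Our Lemma 2 adapts this idea to random transitions, using the equivalence test of Hopcroft and Karp (1971).

**Shotgun assembly.** Reconstruction from local pieces has logarithmic thresholds for random strings (Dyer et al., 1994; Arratia et al., 1996). Mossel and Ross (2015) extended the problem to random graphs and randomly labeled lattices. Switching at a repeat, which drives our lower bounds, is the standard obstruction there. In our setting the graph is unknown and adversarial, and the pieces are trees in which no cycle is visible.

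## 3 Preliminaries

Graphs are finite and simple, with node features $x_v$ from a finite set. We take $L\ge1$ and assume that $n$ exceeds an absolute constant. The letter $C$ and all $O(\cdot)$ terms denote absolute constants.

A consistent *port ordering* $p$ consists of a bijection $p_v:N(v)\to\{1,\dots,\deg v\}$ for each node $v$. In a *random ordering* these bijections are independent and uniform. Write $v\cdot i=p_v^{-1}(i)$, and call $p_{v\cdot i}(v)$ the *back port*. Computation trees are defined by
$$T_0(v)=x_v,\qquad T_{\ell+1}(v)=\Big(x_v,\ \big(T_\ell(v\cdot i),\,p_{v\cdot i}(v)\big)_{i\le\deg v}\Big).$$
Write $u\sim_\ell v$ if $T_\ell(u)=T_\ell(v)$. These relations become finer as $\ell$ grows. The *$L$-profile* of $(G,p)$ is the multiset of the trees $T_L(v)$.

A CPNGNN layer updates a node from its own embedding and the ordered list of its neighbors' embeddings and back ports. The output of an $L$-layer CPNGNN with permutation-invariant readout is therefore a function of the $L$-profile. Conversely, for fixed $n$ there are finitely many trees, so one-hot embeddings, a sum readout and a lookup table realize any function of the profile. We thus study depth, with no restriction on width or on the final classifier.

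An ordering $p$ *certifies* $G$ at depth $L$ if every port-ordered graph with the same $L$-profile is isomorphic to $(G,p)$. A *zero-error* network may abstain, but is never wrong on any ordering of any connected $n$-node graph.

A *conjoint cycle* is a pair of cycles sharing an edge. A *block* is a bridge or a maximal 2-connected subgraph. The blocks partition the edges.

## 4 Depth limits of CPNGNNs

Both constructions use a rewiring that the network cannot detect.

**Lemma 1.** Let $ab$ and $a'b'$ be disjoint edges such that $ab'$ and $a'b$ are non-edges. Suppose that $p_a(b)=p_{a'}(b')$, $p_b(a)=p_{b'}(a')$, $a\sim_{L-1}a'$ and $b\sim_{L-1}b'$. Replace the two edges by $ab'$ and $a'b$, with each node reusing its port. Then no tree $T_L(v)$ changes.

**Limitations with bounded error.** An edge inside a long path sees $2L$ random bits. Two paths of linear length therefore contain matching edges when $4^L\ll n^2$. Switching at a match turns a dumbbell into a theta graph.

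**Proposition 1.** Let $P$ be girth, circumference, diameter, radius, existence of a conjoint cycle, or number of cycles. For every $L$-layer CPNGNN, there is a connected $n$-node graph of maximum degree 3 on which, under a random ordering, the network computes $P$ with probability at most $\frac12+C2^L/n$.

**Limitations with zero error.** A triangle at the end of a long pendant path sees only about $L$ bits. If two such legs receive the same ports, their triangles can be switched into a hexagon. In this form, the example of Garg et al. persists to twice the depth.

**Proposition 2.** For all $n$ and $L$ there is a connected $n$-node graph $G$ of maximum degree 3 with the following properties.

(a) With probability at least $1-C2^L(\log n/n)^2$, a random ordering gives $G$ the same $L$-profile as a connected graph that differs from $G$ in each of circumference, diameter, radius, existence of a conjoint cycle, and number of cycles.

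(b) If $L\le\log n-\log\log n-C$, no ordering certifies $G$ at depth $L$.

On the event in (a), a zero-error network for any of these five properties must abstain.

## 5 Universality of CPNGNNs

### 5.1 Depth bounds

**Proposition 3.** For all $n$ and $L$ there is an $L$-layer CPNGNN that, given any connected $n$-node graph $G$ with a random ordering, outputs the isomorphism type of $G$ with probability at least
$$1-C\left(\frac{n}{2^{L}}+\frac1n\right).$$

**Proposition 4.** Let $G$ be a connected $n$-node graph with a random ordering. With probability at least
$$1-C\left(\frac{(n/\log n)^2}{2^{L}}+\frac1n\right),$$
the trees $T_{L-1}(v)$ are all distinct. Whenever they are, the ordering certifies $G$ at depth $L$.

**Proposition 5.** Every connected $n$-node graph has an ordering that certifies it at depth $\log n+O(\sqrt{\log n})$.

Distinctness can be read from the profile, so Proposition 4 gives a zero-error network for every graph property. Together with Section 4, these results prove the table in the introduction.

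**Comparison with random features.** Independent features need about $2\log n$ bits per node to be distinct with high probability. At maximum degree $d$, a random ordering carries at most $\log d!$ bits per node, independently of $n$. The difference is that ports are drawn without replacement. Independent colors can leave a small symmetric gadget monochromatic, whereas ports always distinguish the edges at a node.

**Scope.** Proposition 4 needs connectivity. A hexagon component receives a half-turn symmetric ordering with probability $1/8$, and then has the profile of two triangles at every depth. The term $1/n$ there is also needed: join two opposite nodes of a hexagon to the centers of two equal stars, and the same symmetry has probability $\Theta(1/n)$. We prove no lower bound for $k$-clique, and we do not claim that the readout in Proposition 3 is efficient.

### 5.2 From equal trees to merges

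From now on $G$ is connected. Call a node *inner* if its degree is at least 2. The inner nodes induce a connected graph $G^\circ$. Let $B_t(u)$ be the ball of radius $t$ in $G^\circ$.

For nodes $a,b$ of equal degree, let $\varphi_{ab}=p_b^{-1}\circ p_a$ be the bijection $N(a)\to N(b)$ that matches equal ports. Note that $\varphi_{bc}\circ\varphi_{ab}=\varphi_{ac}$.

The *test* on distinct inner nodes $(u,v)$ maintains a partition of the inner nodes, initially into singletons. To *merge* $(a,b)$ is to unite their classes and reveal $\varphi_{ab}$. The port numbers themselves are never revealed.

Round 0 fails if $u$ and $v$ differ in feature or degree, and otherwise merges them. Round $t\ge1$ considers each pair $(a,b)$ merged in round $t-1$ and each $a'\in N(a)$, in an order fixed by node names. With $b'=\varphi_{ab}(a')$, it proceeds as follows.

1. Fail if $a'$ and $b'$ differ in feature or degree. If they are leaves, skip the next two steps.
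2. If $a'$ and $b'$ lie in different classes, merge $(a',b')$.
3. Fail unless $\varphi_{a'b'}(a)=b$. This map is known by composing revealed maps.

A merge in step 2 is *accepted* if step 3 then passes. Let $m_t$ be the number of merges in round $t$. The test *survives $\ell$ rounds* if rounds $0,\dots,\ell$ do not fail. It *closes* if it survives some round $t\ge1$ with $m_t=0$.

**Lemma 2.** (a) If $u\sim_{\ell+1}v$, the test survives $\ell$ rounds.

(b) Suppose the test survives $t$ rounds. All pairs merged so far lie in $B_t(u)\times B_t(v)$, and the nodes in non-singleton classes form the set $S_t=B_t(u)\cup B_t(v)$. Hence
$$|S_t|\le2+2(m_1+\dots+m_t).$$
If $a\ne b$ share a class after round $t-1$, then for each port $i$, the nodes $a\cdot i$ and $b\cdot i$ have equal features, degrees and back ports. They are either leaves or share a class after round $t$.

(c) Conditionally on round 0, the probability of at least $k$ accepted merges is at most $2^{-k}$.

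Closing means that two nodes agree at all depths, as in the counterexamples of Garg et al. This is rare in every large connected graph.

**Lemma 3.** The probability that some test closes is $O(1/n)$.

### 5.3 From trees to graphs

A test that does not close pays at least one bit per round. Once the depth exceeds $\log n$, a cost of two bits per round excludes all $n^2$ pairs. Any remaining test must have a round with a single merge, and such a round exposes a small separator.

Call $u$ and $v$ *twins* if there are nodes $y,z$, components $U\ni u$ of $G-y$ and $W\ni v$ of $G-z$ with fewer than $n/2$ nodes each, and an isomorphism
$$G[U\cup\{y\}]\to G[W\cup\{z\}]$$
that sends $y$ to $z$ and $u$ to $v$, and preserves the ports on all edges and the features on $U$.

**Lemma 4.** With probability at least $1-C(n2^{-\ell}+1/n)$, all distinct nodes $u\sim_{\ell+2}v$ are twins.

Twins do occur, as Proposition 2 shows. However, the rewirings they allow can only fuse blocks.

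**Lemma 5.** Suppose that all distinct nodes $u\sim_{L-1}v$ of $(G,p)$ are twins. Then any port-ordered graph with the same $L$-profile has at most as many blocks as $G$, with equality only if it is isomorphic to $(G,p)$.

The readout in Proposition 3 accordingly returns a graph with the most blocks among those with the observed profile.

## A Supplementary material

In the lower bound constructions, all nodes have the same feature.

### Proof of Lemma 1

Suppose that all trees $T_\ell$ are unchanged, where $\ell<L$. Through each port, a node sees the same back port as before. It also sees either the same neighbor or one that was $\sim_\ell$-equivalent to it. So all trees $T_{\ell+1}$ are unchanged, and the lemma follows by induction. ∎

### Proof of Proposition 1

We may assume $2^L\le n$. Put $M=\lfloor n/20\rfloor$, so that $2L\le M$.

*The graphs.* Join two hubs by a path $Z$ with $n-1-8M=12M+O(1)$ edges. For $a\in(2M,3M]$, add an oriented path $X$ with $a$ interior nodes starting at the first hub, and an oriented path $Y$ with $8M-a$ interior nodes starting at the second. In the *dumbbell*, each of $X,Y$ ends at its own starting hub. In the *theta*, each ends at the other hub. Up to $O(1)$ in the lengths, we have the following values.

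| | girth | circumference | diameter | radius | cycles | conjoint |
|---|---|---|---|---|---|---|
| dumbbell | $\le3M$ | $\le6M$ | $16M$ | $\ge8M$ | 2 | no |
| theta | $8M$ | $\ge17M$ | $\le15M$ | $\le7.5M$ | 3 | yes |

For the radius and diameter of the theta, note that every node lies on a cycle of length at most $15M+O(1)$ through the first hub. Thus $P$ takes disjoint sets of values on the two families.

Let $\Omega_0$ and $\Omega_1$ be the sets of pairs ($a$, ordering) for dumbbells and thetas. Each interior node of $X$ and $Y$ carries one bit, which says whether its port 1 points forward. Every value of $a$ has the same number of orderings, and $|\Omega_0|=|\Omega_1|$.

*The switches.* Given $a$, a *candidate* is a pair $(a',i)$ with $a'\in(2M,3M]$ and $i\in(L,L+M]$. Put $j=i+8M-a-a'$. The candidate is *valid* if the bits of $X$ at positions $i-L+1,\dots,i+L$ equal those of $Y$ at positions $j-L+1,\dots,j+L$. These positions exist because $j\ge i>L$ and $i+L\le\min(a,a')$.

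For a valid candidate, apply Lemma 1 to the edges $X_iX_{i+1}$ and $Y_jY_{j+1}$. This exchanges the tails of the two paths. The result is a member of the other family, with parameter $a'$ and the same profile. There the candidate $(a,i)$ is valid and undoes the switch. So the switches form a bipartite multigraph between $\Omega_0$ and $\Omega_1$, in which the degree $R$ of a configuration is its number of valid candidates.

*Concentration.* For each $a$, in either family, $\mathbb ER=\mu:=M^24^{-L}$. Two candidates with different $a'$ impose equalities along two matchings with different shifts $j-i$. The union of these matchings is a forest, so the candidates are independent. Two candidates with equal $a'$, whose values of $i$ differ by $d$, are independent if $d\ge2L$. Otherwise both are valid with probability $4^{-L}2^{-d}$. Hence
$$\operatorname{Var}R\le\mu\Big(1+2\sum_{d\ge1}2^{-d}\Big)=3\mu.$$

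Choose a uniformly random switch. Each endpoint has density $R/\mu$ with respect to the uniform law on its side. Its total variation distance from that law is therefore $\mathbb E|R-\mu|/(2\mu)\le\frac12\sqrt{3/\mu}$. The two endpoints have equal profiles. So the profile laws of uniform elements of $\Omega_0$ and $\Omega_1$ are within $\sqrt{3/\mu}=O(2^L/n)$ of each other.

It follows that the network's average success probabilities on the two families sum to at most $1+O(2^L/n)$. Some graph in one of the families satisfies the stated bound. ∎

### Proof of Proposition 2

We may assume $L\le2\log n$. Put $k=\lfloor n/(L+4)\rfloor$. A *leg* consists of a triangle containing a node $c_0$, together with a path $c_0c_1\cdots c_L$. Take a spine path $b_1b_2\cdots$ with $n-k(L+3)$ nodes, a number between $k$ and $k+L+3$. For each $i\le k$, join $b_i$ to the node $c_L$ of a new leg. This is $G$.

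The nodes of a leg have $D=6\cdot2^{L+2}$ possible orderings. Suppose that legs $i<j$ receive the same one. A tree $T_{L-1}$ depends only on ports within distance $L-1$, so Lemma 1 applies to the two triangle edges opposite the nodes $c_0$. It produces a connected graph $H$ with the same profile, in which the two triangles have become a hexagon.

The graph $G$ has $k$ cycles, which are disjoint triangles. The graph $H$ has $k+1$ cycles, a conjoint cycle, and circumference greater than 3. Under the hypothesis of (b) we have $k>D$, so two legs agree under every ordering. This proves (b).

For (a), put $\kappa=\lfloor k/10\rfloor$ and consider $i\in(\kappa,2\kappa]$ and $j\in(8\kappa,9\kappa]$. The $\kappa^2$ events that legs $i$ and $j$ agree are pairwise independent, each of probability $1/D$. By Chebyshev's inequality, the probability that none occurs is at most $D/\kappa^2=O(2^L(\log n/n)^2)$.

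If one occurs, then $b_i$ and $b_j$ are at distance $O(L)$ in $H$. So every node of $H$ is within $0.4k+O(L)$ of $b_i$, and $H$ has diameter at most $0.8k+O(L)$. In contrast, $G$ has diameter at least $k-1$ and radius at least $(k-1)/2$. Since $L=o(k)$, the radius and diameter differ too. ∎

### Proof of Lemma 2

(a) By induction on $t\le\ell$, each pair $(a',b')$ considered in round $t$ satisfies $a'\sim_{\ell+1-t}b'$ and $p_{a'}(a)=p_{b'}(b)$. The first condition passes step 1. The second is the condition in step 3.

(b) The claim about merged pairs is immediate by induction. A node of $S_{t-1}$ belongs to a pair merged by round $t-1$, so all its neighbors have been considered by round $t$. An inner pair $(a',b')$ that passes step 3 has $a'\ne b'$, because $\varphi_{a'a'}$ is the identity and $a\ne b$. Hence the nodes in non-singleton classes after round $t$ are exactly those of $S_t$. Each merge adds at most two such nodes.

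The last assertion holds for merged pairs by steps 1–3. It extends to any two nodes of a class along a chain of merged pairs.

(c) Condition on the run up to the moment before a merge $(a',b')$. This event prescribes $\varphi_{ab}$ for the pairs already merged, and nothing else. It is invariant under replacing $p_c$ by $\sigma\circ p_c$ for all $c$ in the class of $b'$, where $\sigma$ is any fixed permutation of the ports. As $a'$ is outside that class, $\varphi_{a'b'}$ is conditionally a uniform bijection. So the merge is accepted with probability $1/\deg a'\le1/2$. A rejected merge ends the test, which gives the bound. ∎

### Proof of Lemma 3

Let $k\ge2$ be the number of inner nodes. Every edge has an inner endpoint, so some inner node $h$ has degree $\Delta\ge(n-1)/k$. Fix an inner neighbor $g$ of $h$.

If a test closes in round $t$, then $S_t=S_{t-1}$, and by connectivity this set is all of $G^\circ$. By Lemma 2(b) and induction on depth, nodes in a common class then have equal trees at every depth. In particular, some $h'\ne h$ agrees with $h$ at every depth.

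For such an $h'$, the node $\varphi_{hh'}(g)$ is inner. The test on $(h,h')$ never fails, so by Lemma 2(b) it has at least $k/2-1$ accepted merges. For a fixed $h'$ of degree $\Delta$, the first event has probability at most $k/\Delta$ and is decided in round 0. By Lemma 2(c) and a union bound over $h'$, the total probability is at most
$$k\cdot\frac k\Delta\cdot2^{1-k/2}\le\frac{k^32^{1-k/2}}{n-1}=O(1/n).\qquad∎$$

### Two observations

**Leaves.** Suppose $u\sim_{\ell+2}v$ and $u\ne v$. Either both nodes are inner or both are leaves. If they are leaves, they hang from the same port of two inner nodes $u'\sim_{\ell+1}v'$, which must be distinct. If $u',v'$ are twins, so are $u,v$. It therefore suffices below to study inner pairs with $u\sim_{\ell+1}v$.

**Excess.** If a test survives $\ell$ rounds without closing, define its *excess* by $e=\sum_{t=1}^\ell(m_t-1)\ge0$. By Lemma 2, for a fixed pair,
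$$\Pr[\text{survival without closing, with excess}\ge e]\le2^{-\ell-e}.\tag{1}$$
A run with excess $e$ satisfies
$$|S_t|\le2+2t+2e\qquad(t\le\ell).\tag{2}$$

### Proof of Lemma 4

We may assume $2^\ell\ge n$. By Lemma 3 and (1), outside an event of probability $O(1/n)+2n^24^{-\ell}$, no test closes and no test has excess at least $\ell-1$.

Consider inner nodes $u\sim_{\ell+1}v$ whose test has excess $e\le\ell-2$. The first round $t\ge1$ with $m_t=1$ satisfies $t\le e+1\le\ell-1$. By (2),
$$|S_{t+1}|\le s:=4e+6.$$
Let $(y,z)$ be the pair merged in round $t$, so that $S_t\setminus S_{t-1}\subseteq\{y,z\}$. Put $A=B_{t-1}(u)$ and $A'=B_{t-1}(v)$. For a set $Q$ of inner nodes, let $\partial Q$ be the set of its inner neighbors outside $Q$.

*Near pairs: $\operatorname{dist}(u,v)\le2t$.* Call a connected set $Q$ of inner nodes *narrow* if $|Q|\le s$ and $|\partial Q|\le2$. A given node lies in at most $(s+2)^2$ narrow sets; this is a case of a counting lemma of Fomin and Villanger (2012). Indeed, grow $Q$ from that node by repeatedly asking whether the least undecided inner neighbor of the current set lies in $Q$. There are at most $s+1$ answers. At most two are negative, and their positions determine $Q$.

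If $\operatorname{dist}(u,v)\le2t-1$, then $A\cup A'$ is narrow. If the distance is $2t$, then $A$ and $A'$ are disjoint and non-adjacent, so each is narrow. They also have a common boundary node. Its inner neighbors lie in $S_{t+1}$, so there are at most $s$ of them.

In either case, given $u$ and $e$, the node $v$ lies in a set of size $O(s^6)$ that depends only on $G$. By (1), the probability that any near pair occurs is at most
$$\sum_{e\ge0}O\big(n(e+1)^6\big)\,2^{-\ell-e}=O(n2^{-\ell}).$$

*Far pairs: $\operatorname{dist}(u,v)>2t$.* The balls $B_t(u)\ni y$ and $B_t(v)\ni z$ are disjoint. The sets $\partial A$ and $\partial A'$ are nonempty, so $\partial A=\{y\}$ and $\partial A'=\{z\}$. After round $t$, one class is $\{y,z\}$. Every other non-singleton class lies in $A\cup A'$ and meets both parts.

We claim that no class contains two nodes $a\ne\bar a$ of $A$. Otherwise choose such a pair with $a$ as close as possible to $y$ in $G[A\cup\{y\}]$. Let $i$ be the first port of a shortest path from $a$ to $y$. By Lemma 2(b), the nodes $a\cdot i$ and $\bar a\cdot i$ share a class. They are distinct, because they have equal back ports. Both lie in $A\cup\{y\}$, and neither is $y$, whose class is $\{y,z\}$. This contradicts the choice of $a$. The same argument applies to $A'$.

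The classes thus define a bijection $f:A\cup\{y\}\to A'\cup\{z\}$ with $f(u)=v$ and $f(y)=z$. Let $U$ and $W$ be $A$ and $A'$ together with their adjacent leaves. By Lemma 2(b), the rule $f(a\cdot i)=f(a)\cdot i$ for $a\in A$ extends $f$ to an isomorphism $G[U\cup\{y\}]\to G[W\cup\{z\}]$ preserving ports and features. The sets $U$ and $W$ are components of $G-y$ and $G-z$. They are disjoint, have equal size and avoid $y$, so each has fewer than $n/2$ nodes. Hence $u$ and $v$ are twins. ∎

### Proof of Lemma 5

*Labels.* Let $r$ be a centroid of a spanning tree of $G$. For every $y\ne r$, the component of $G-y$ containing $r$ has at least $n/2$ nodes. So $r$ lies in none of the sets $U,W$ in the definition of twins.

Root the block tree at $r$. The *top* of a block is its node nearest to $r$. Each $u\ne r$ is a non-top node of exactly one block $K(u)$.

The *branch* of a block is its union with all blocks below it. We record the top, the ports on all edges, and the features of all nodes except the top. The isomorphism class $\beta$ of the branch is the *type* of the block. An isomorphism between branches is unique when it exists, since it matches the tops and preserves ports. So every block of type $\beta$ is canonically identified with one model block $K_\beta$.

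For $u\ne r$, let the label $\tau(u)$ consist of the type $\beta$ of $K(u)$ and the position of $u$ in $K_\beta$. Put $\tau(r)=*$. Twins have equal labels: as $r\notin U$, the label of $u\in U$ is determined within $G[U\cup\{y\}]$ rooted at $y$, and likewise for $W$. By hypothesis, $\tau(u)$ is therefore a function of $T_{L-1}(u)$.

Let $H$ have the same $L$-profile as $G$, and label its nodes by the same function. Choose a bijection $c\mapsto c^*$ from $V(H)$ to $V(G)$ that preserves $T_L$. Then $c$ and $c^*$ have the same label. Through each port, they see the same label and the same back port.

*Covering the blocks.* In $G$, the type of the block containing an edge can be read from the labels of its endpoints. It is the type with the smaller branch, where $*$ counts as largest. Assign types to the edges of $H$ by the same rule, and let $H_\beta$ be the subgraph formed by the edges of type $\beta$.

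Map a node $c$ of $H_\beta$ to $K_\beta$ as follows. If $\tau(c)$ has type $\beta$, use the position recorded in $\tau(c)$. Otherwise use the top.

In the first case, the edges of type $\beta$ at $c^*$ are exactly its edges in $K(c^*)$, since the other blocks at $c^*$ have smaller branches. In the second case, $c^*$ is the top of a block of type $\beta$. There is only one such block, since two would occupy the same ports of $c^*$. In both cases the edges of $H_\beta$ at $c$ map bijectively, with their ports, to the edges at its image. So $H_\beta\to K_\beta$ is a covering map.

*Counting.* Suppose $G$ has $k_\beta$ blocks of type $\beta$. The bijection $c\mapsto c^*$ shows that $H_\beta$ has $k_\beta|E(K_\beta)|$ edges. Hence $H_\beta$ has at most $k_\beta$ components, with equality only if each maps isomorphically onto $K_\beta$.

Each component lies within one block of $H$. This is clear if $K_\beta$ is an edge. Otherwise, two adjacent edges of $H_\beta$ project to edges on a common cycle of $K_\beta$. The preimage of that cycle is a disjoint union of cycles, so the two edges lie on a common cycle of $H$. It follows that $H$ has at most $\sum_\beta k_\beta$ blocks, which is the number of blocks of $G$.

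*Equality.* If the numbers are equal, every component of every $H_\beta$ is a copy of $K_\beta$. We build a label-preserving map $F:G\to H$ from the root down. Send $r$ to the unique node labeled $*$.

Suppose $F(w)$ is defined. The nodes $w$ and $F(w)^*$ have equal labels, so they are tops of blocks of the same types. Map each block of type $\beta$ with top $w$ canonically onto the component of $H_\beta$ through $F(w)$. This preserves the labels of its non-top nodes.

The resulting map preserves ports, features and degrees, so it covers a component of $H$. The fiber over the node labeled $*$ has size one, so $F$ is injective. Both graphs have $n$ nodes, so $F$ is an isomorphism. ∎

### Proof of Proposition 3

We may assume $2^L\ge n$. Let the readout return a port-ordered graph with the most blocks among those with the observed profile. Apply Lemma 4 with $\ell=L-3$, and then Lemma 5. ∎

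### Proof of Proposition 4

If the trees $T_{L-1}$ are distinct, they serve as node names in every graph with the same $L$-profile. Each $T_L(v)$ gives the name of $v$, and the names and ports of its neighbors. So the ordering certifies $G$.

Put $\ell=L-3$. We may assume $\log n\le\ell\le\lceil3\log n\rceil$. Below this range the claim is trivial, and above it the claim follows by monotonicity in $L$. By Lemma 3, it suffices to show that the probability that some test survives $\ell$ rounds without closing is $O((n/\log n)^22^{-\ell})$.

If $G^\circ$ has at most $n/\log n$ nodes, this follows from (1). Assume that it has more. Runs with excess $e\ge\ell$ contribute at most $n^24^{-\ell}\le n2^{-\ell}$. In all other runs $|S_\ell|\le4\ell+2$, so some inner node is at distance greater than $\ell$ from both $u$ and $v$. There are $O(n\ell)$ pairs with $v\in B_\ell(u)$ and $|B_\ell(u)|\le4\ell+2$, and they contribute $O(n\ell2^{-\ell})$.

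It remains to treat $\operatorname{dist}(u,v)>\ell$. Put $j=\lfloor\ell/2\rfloor$. Call an inner node $u$ *$e$-thin* if $|B_j(u)|\le j+1+2e$ and some inner node is at distance greater than $2j$ from $u$. The balls $B_j(u)$ and $B_j(v)$ are disjoint, and each has at least $j+1$ nodes. So by (2), a run with excess $e$ forces both $u$ and $v$ to be $e$-thin.

We now count the $e$-thin nodes. Let $u,u'$ be two of them, at distance $d\le j$. Some inner node $w$ is at distance greater than $j$ from both. Name them so that $\operatorname{dist}(u,w)\ge\operatorname{dist}(u',w)$. Take geodesics $P$ from $u'$ to $w$ and $Q$ from $u'$ to $u$.

The node of $Q$ at distance $i$ from $u'$ is at distance at least $\operatorname{dist}(u',w)-(d-i)$ from $w$. It can therefore lie on $P$ only if $i\le d/2$. Hence $|B_j(u')|\ge j+1+d/2$, which gives $d\le4e$.

The ball $B_j(u)$ consists of a geodesic of length $j$ from $u$ and at most $2e$ other nodes. So at most $6e+1$ of its nodes are within distance $4e$ of $u$, and thus at most $6e+1$ of them are $e$-thin. Consequently, the balls of radius $\lfloor j/2\rfloor$ around $e$-thin nodes cover each node at most $6e+1$ times. Each such ball has more than $j/2$ nodes, so there are at most $2(6e+1)n/j$ nodes that are $e$-thin.

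By (1), the remaining contribution is at most
$$\sum_{e\ge0}\Big(\frac{2(6e+1)n}{j}\Big)^2\,2^{-\ell-e}=O\big((n/\log n)^22^{-\ell}\big).\qquad∎$$

### Proof of Proposition 5

We use a standard form of the local lemma of Erdős and Lovász (1975). Consider finitely many events determined by independent variables. Suppose that for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then some outcome avoids all the events.

Put $\ell=\lceil\log n+6\sqrt{\log n}\rceil$, $s=\lceil\sqrt\ell\rceil$ and $K=4\ell+2$. We find an ordering under which no distinct inner nodes satisfy $u\sim_{\ell+s+1}v$. Such an ordering certifies $G$ at depth $\ell+s+3$. If $G^\circ$ has at most $K$ nodes, a random ordering works with positive probability, by (1) and Lemma 3. Assume that it has more.

*Bad events.* Call an inner node $u$ *light* if $|B_{\ell+s}(u)|\le K$. Introduce one bad event for each possible partial run of the following two kinds:

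- a test on any pair, stopped at its $2\ell$-th accepted merge;
- a test on two light nodes, stopped at its $\ell$-th accepted merge.

Each event depends only on the variables $p_a$ at its merged nodes, of which there are at most $K$. For the second kind these nodes lie in $B_\ell(u)\cup B_\ell(v)$, because the $\ell$-th accepted merge occurs by round $\ell$.

Suppose that no bad event occurs and $u\sim_{\ell+s+1}v$. The test has fewer than $2\ell$ accepted merges, so $|S_{\ell+s}|\le K$ and both nodes are light. As $G^\circ$ has more than $K$ nodes, the test has not closed by round $\ell+s$. It therefore has at least $\ell$ accepted merges, which is a contradiction.

*Counting light nodes.* Fix an inner node $w$, and let $\Lambda$ be the number of light nodes in $B_\ell(w)$. Assume $\Lambda>0$. In a breadth-first tree rooted at $w$, let $R$ be the union of the paths to these nodes. Let $R'$ be the subtree formed by $w$ and the nodes that have a descendant in $R$ exactly $s$ levels below them.

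A root-to-leaf path $Q$ of $R'$ extends to a path of length at most $\ell$ that ends at a light node. So at most $K$ inner nodes lie within distance $s$ of $Q$. Each child in $R'$ that branches off $Q$ accounts for $s$ such nodes, and these sets are disjoint. Hence at most $K/s$ children branch off $Q$.

Since $c\le2^{c-1}$ for every integer $c\ge1$, a uniform random descent in $R'$ follows $Q$ with probability at least $2^{-K/s}$. So $R'$ has at most $2^{K/s}$ leaves and at most $(\ell+1)2^{K/s}$ nodes. Every node of $R$ is within distance $s$ of $R'$, and each node of $R'$ has at most $K$ inner nodes within that distance. For large $n$, this gives
$$\Lambda\le K(\ell+1)2^{K/s}\le2^{5\sqrt\ell}.$$

*Conclusion.* Distinct partial runs of the same kind on the same pair are disjoint events. By Lemma 2(c), the bad events involving $p_w$ therefore have total probability at most $n^24^{-\ell}+2\Lambda n2^{-\ell}$. The events sharing a variable with a given bad event thus have total probability at most
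$$K\Big(n^24^{-\ell}+2^{1+5\sqrt\ell}\,n2^{-\ell}\Big)=o(1),$$
and the local lemma applies. ∎
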